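# Supremum-based discrepancies on Wiener space: logarithmic divergence and the critical small-ball exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article examines how far the limit theory for supremum-based discrepancy measures on metric spaces extends for independent, identically distributed data. The statistics, recently studied by van Delft, are suprema of the normalized CUSUM field of the functions $e^{-rd(\cdot,y)}$, with $r$ in a bounded interval. For $T$ independent Brownian paths in $C[0,1]$, we prove that the supremum over all centres $y$ is $(\log T)^{1/2+o(1)}$ in probability. The supremum over centres taken from the sample is $(\log\log T)^{1/2+o(1)}$ in probability. The lower bounds also hold on a compact space in which every ball of radius $\epsilon\le1$ has probability at least $\exp(-C\epsilon^{-2})$. On compact spaces, every smaller exponent guarantees convergence in distribution, so two is the exact threshold. The lower bounds combine hypercontractivity with generic chaining. The upper bounds rest on a stability inequality for the maximum of Brownian motion with an arbitrary drift.

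***AMS subject classification:*** Primary 60F17, 60G15; Secondary 60J65, 62G20.

## 1. Introduction

When data take values in a metric space $(S,d_S)$, distributions can be compared through the distances from the observations to a variable centre. Van Delft [16] develops this approach with the functions $f_{y,r}=e^{-rd_S(\cdot,y)}$, which separate probability measures whenever balls do. Her invariance principles give the null distribution of a supremum statistic for changes in the marginal law of a time series.

These results restrict the size of the space. The supremum over all centres is treated for compact spaces with metric entropy of order $\epsilon^{-\beta}$, $\beta<1$. When the centres are the observations themselves, balls of radius $\epsilon$ must have probability at least of order $\epsilon^{\alpha/2}$ for some $\alpha<1$; see [16, Theorems 3.8 and 3.13], where both conditions are expressed in the metric $d_S^{1/2}$. That article warns that rapidly decaying small-ball probabilities can prevent convergence, but gives no example.

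Our first purpose is to show that convergence fails in a basic model for functional data: independent Brownian paths with the supremum metric. Here there is no temporal dependence, and balls determine measures [14]. Nevertheless both statistics diverge, at the rates $\sqrt{\log T}$ and $\sqrt{\log\log T}$ up to a power of one further logarithm. Our second purpose is to locate the threshold. For iid data on a compact space, a uniform small-ball bound $\exp(-C\epsilon^{-\beta})$ guarantees convergence if and only if $\beta<2$. Sufficiency follows from classical empirical process theory, and the Brownian lower bound gives necessity.

Covering numbers alone cannot decide the Brownian case. At entropy $\epsilon^{-2}$, Sudakov's lower bound is a constant, whereas Dudley's upper bound is of order $\log T$. Both of our proofs instead study the *location* at which the distance between a path and a centre is attained. For the lower bound, we show that a centre can fluctuate on $L$ dyadic scales, with relative amplitude $L^{-1/2}$, while this location stays spread out. For the upper bound, we measure the usable fluctuation at each scale by an increment in the relative entropy of the location, and these increments telescope.

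Section 2 states the results and constructs the compact space. Section 3 proves the lower bounds, and Section 4 the upper bounds.

## 2. Distance fields and small-ball probabilities

Let $X_1,X_2,\dots$ be iid with law $\mu$ on a separable metric space $S$, and fix $b>0$. Write $B_\epsilon(x)$ for an open ball and $N(S,\epsilon)$ for the covering number. Following [16, Section 3.1], define

$$
\hat V_T(u,y,r)=\frac1T\sum_{t=1}^{\lfloor uT\rfloor}f_{y,r}(X_t)-\frac uT\sum_{t=1}^Tf_{y,r}(X_t),
\qquad
M_T=\sqrt T\sup_{u\in[0,1],\,y\in S,\,r\in[0,b]}|\hat V_T(u,y,r)|.
$$

Let $\hat M_T$ be the same supremum with $y$ restricted to $\{X_1,\dots,X_T\}$. Centring $\hat V_T$, as in [16], changes either statistic by at most $T^{-1/2}$. With the same error, $\sqrt T\,\hat V_T(u,y,r)$ may be replaced by $\mathbb V_{\lfloor uT\rfloor}(f_{y,r})$, where

$$
\mathbb V_k(\varphi)=\frac1{\sqrt T}\sum_{t=1}^Ta_{t,k}\,\varphi(X_t),\qquad a_{t,k}=1_{\{t\le k\}}-\frac kT.
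$$

The weights $a_{t,k}$ sum to zero. Throughout, $c$ and $C$ denote positive constants that may depend on $b$. We write $W$ for Wiener measure and $\|\cdot\|$ for the supremum norm.

### 2.1. Rates of divergence and the critical exponent

**Theorem 2.1.** *Let $S=C[0,1]$ with the supremum metric, and let $\mu=W$. With probability tending to one,*

$$
M_T\ge c\sqrt{\log T}\qquad\text{and}\qquad \hat M_T\ge c\sqrt{\log\log T}. \tag{1}
$$

*For all sufficiently large $T$,*

$$
\mathbb EM_T\le C\sqrt{\log T}\,(\log\log T)^{9/4},\qquad
\mathbb E\hat M_T\le C\sqrt{\log\log T}\,(\log\log\log T)^{9/4}. \tag{2}
$$

In this model, a test that compares either statistic with a fixed critical value therefore rejects a true null hypothesis with probability tending to one. We do not determine whether the last factors in (2) can be removed.

For a constant $C_*>0$, consider the condition

$$
\inf_{x\in S}\mu(B_\epsilon(x))\ge\exp(-C_*\epsilon^{-\beta}),\qquad 0<\epsilon\le1. \tag{3}
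$$

**Theorem 2.2.** *Let the observations be iid.*

*(i) If $S$ is compact and (3) holds with $0<\beta<2$, then $M_T$ and $\hat M_T$ converge in distribution to $\sup_{u,y,r}|\zeta(u,y,r)-u\zeta(1,y,r)|$. Here $\zeta$ is a continuous centred Gaussian field with covariance $(u\wedge u')\operatorname{Cov}_\mu(f_{y,r},f_{y',r'})$.*

*(ii) There are a compact space $S$ and a law $\mu$ satisfying (3) with $\beta=2$ for which (1) holds with probability tending to one.*

*Proof of Theorem 2.2(i).* Packing disjoint balls gives $\log N(S,\epsilon)=O(\epsilon^{-\beta})$. The map $(y,r)\mapsto f_{y,r}$ is Lipschitz for the uniform norm, so the bracketing entropy integral of this class is finite. By [17, Theorems 2.5.6 and 2.12.1], its sequential empirical process converges weakly, in the uniform norm, to the continuous field $\zeta$. This proves the claim for $M_T$.

Since $S$ is compact and $\mu$ has full support, the sample is $\epsilon$-dense with probability tending to one, for each $\epsilon>0$. Asymptotic equicontinuity then gives $M_T-\hat M_T\to0$ in probability. ∎

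Part (ii) is proved in Section 3. Independent data satisfy all the dependence assumptions of [16, Section 3.1]. Thus no strengthening of those assumptions that still admits iid data can give convergence at $\beta=2$.

**Remark 2.3** (Relation to prior work). The central limit theorem behind Theorem 2.2(i) goes back to Jain and Marcus [10]. Dubey, Chen and Müller [7] obtain Donsker theorems for distance profiles under entropy conditions.

Logarithmic divergence at critical entropy is classical for smoothness classes in Euclidean space; see Dudley [8], and Ajtai, Komlós and Tusnády [1]. In the matching problem of [1], the rate $\sqrt{\log T}$ is explained by enclosing the class in an ellipsoid [15]. Our class depends nonlinearly on the centre, and relative entropy takes over the role of the ellipsoid.

The functions $x\mapsto\max(x-y)$ are $c$-transforms in the sense of optimal transport. Hundrieser, Staudt and Munk [9] bound empirical processes of $c$-transforms through uniform entropy, which gives a factor $\log T$ at the critical exponent. The envelope reduction in Section 4.4 is of the same kind.

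### 2.2. A compact set of critical complexity

Let $\mathcal D_j$ be the partition of $[0,1)$ into half-open intervals of length $2^{-j}$. For $I\in\mathcal D_j$, put $\Lambda_I(s)=2^j\operatorname{dist}(s,\mathbb R\setminus I)\in[0,1/2]$. A continuous path with $x(0)=0$ has the Schauder expansion

$$
x(s)=x(1)s+\sum_{j\ge0}2^{-j/2}\sum_{I\in\mathcal D_j}\xi_I(x)\Lambda_I(s).
$$

Under $W$, the coefficients are independent standard normal variables. By Chebyshev's inequality, we can fix $R$ so that

$$
K=\Big\{x\in C[0,1]:\ x(0)=0,\ |x(1)|\le R,\ \sum_{I\in\mathcal D_j}\xi_I(x)^4\le R2^j\text{ for all }j\Big\}
$$

satisfies $W(K)\ge0.99$. This set is closed and invariant under sign changes of the coefficients. It contains $\theta K$ for $0\le\theta\le1$. The entropy estimate below is of Birman–Solomjak type [2].

**Lemma 2.4.** *The set $K$ is compact. For $0<\epsilon\le1$,*

$$
\log N(K,\epsilon)\le C\epsilon^{-2},\qquad \inf_{y\in K}W(B_\epsilon(y))\ge\exp(-C\epsilon^{-4}).
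$$

*Proof.* Fix $J$. Round $x(1)$ to a multiple of $2^{-J}$. Round the coefficients of level $j$ towards zero to multiples of $\kappa_j$, where $\kappa_j=2^{j-J}$ for $j<J$ and $\kappa_j=2^{2(j-J)/5}$ for $j\ge J$. The uniform error is at most $C2^{-J/2}$.

Level $j$ is now described by a vector in $\mathbb Z^n$, $n=2^j$, with $\ell^1$-norm at most $qn$, where $q=R\kappa_j^{-4}$. For every $v>0$, the number of such vectors is at most $e^{vqn}(\sum_{i\in\mathbb Z}e^{-v|i|})^n$. Take $v=1/q$ if $q\ge1/2$ and $v=\log(1/q)$ otherwise. The logarithm of this number is then at most $Cn\min\{\log(2+q),q^{3/4}\}$. The sum over $j$ is at most $C2^J$, which proves the entropy bound and compactness.

Truncating $y\in K$ at level $J$ gives a path $h$ with $\|y-h\|\le C2^{-J/4}$ and $\int(h')^2\le C2^J$. The Cameron–Martin formula and the Brownian small-ball estimate [12] give

$$
W(B_{\epsilon/2}(h))\ge e^{-\frac12\int(h')^2}\,W(B_{\epsilon/2}(0))\ge\exp(-C2^J-C\epsilon^{-2}).
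$$

Choose $2^J$ of order $\epsilon^{-4}$, large enough that $\|y-h\|\le\epsilon/2$. ∎

For Theorem 2.2(ii), take $S=K$ and

$$
\mu=\tfrac12W(\,\cdot\mid K)+\tfrac12\sum_{n\ge1}2^{-n}\nu_n, \tag{4}
$$

where $\nu_n$ is uniform on a smallest $2^{-n}$-net of $K$. By Lemma 2.4, this law satisfies (3) with $\beta=2$.

## 3. Lower bounds

In this section, $\mu$ is either $W$ or the law (4). In both cases,

$$
\mu\ge\tfrac12W|_K,\qquad \inf_{y\in K}\mu(B_\epsilon(y))\ge\exp(-C\epsilon^{-4})\quad(0<\epsilon\le1). \tag{5}
$$

Define a pseudometric on $C[0,1]$ by

$$
\rho(y,z)^2=\int_K(f_{y,b}-f_{z,b})^2\,dW.
$$

Note that $\rho(y,z)\le b\|y-z\|$.

### 3.1. Separation on many scales

We use Nelson's hypercontractive inequality [13] in the following form. If $X,Y$ are independent Brownian motions and $Z=\varrho Y+\sqrt{1-\varrho^2}X$, then every Borel set $E$ satisfies

$$
\big(\mathbb E\,\mathbb P(Z\in E\mid Y)^2\big)^{1/2}\le\mathbb P(Z\in E)^{1/(1+\varrho^2)}. \tag{6}
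$$

Applying hypercontractivity to the location of a Gaussian maximum is familiar from the theory of superconcentration [5].

**Lemma 3.1.** *There are constants $c,j_0,L_0$ with the following property. Let $L\ge L_0$, $\theta=L^{-1/2}$ and $j_0\le j\le L$. If $Y$ is a Brownian motion and $A\subset C[0,1]$ is nonempty with $\log|A|\le c2^j$, then*

$$
\mathbb P\big(Y\in K,\ \rho(\theta Y,A)\ge c\theta2^{-j/2}\big)\ge c.
$$

*Proof.* Put $\delta=2^{-j}$. Let $X$ be a Brownian motion independent of $Y$. Then $Z=(X-\theta Y)/\sqrt{1+\theta^2}$ is a Brownian motion, and we write $\tau$ for the location of its maximum.

*Step 1: the maximum has a margin.* Fix a small $a>0$, and consider the intervals $I\in\mathcal D_j$ contained in $[a,1-a]$. Put $I^\circ=\{\Lambda_I\ge a\}$ and define the disjoint events

$$
E_I=\Big\{\max_{I^\circ}Z\ge a^2\sqrt\delta+\max\Big(\sup_{[0,1]\setminus I^\circ}Z,\ \max_{[0,1]}(-Z)\Big)\Big\}.
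$$

For $\delta\le a$, the arcsine law gives $\mathbb P(E_I)\le\delta/\sqrt a$ and $\mathbb P(\tau\notin\bigcup I^\circ)\le C\sqrt a$.

Write $I^\circ=[s,s']$. Let $U$ and $U'$ be the excesses of $\max_{I^\circ}Z$ over $Z(s)$ and $Z(s')$. Both have mean at most $\sqrt\delta$. The nonnegative variables

$$
V=\max_{[0,s]}Z-Z(s),\qquad V'=\max_{[s',1]}Z-Z(s')
$$

are independent of each other and of $(U,U')$, and have densities bounded by $a^{-1/2}$.

Suppose that $\tau\in I^\circ$, but that the maximum exceeds $\sup_{[0,1]\setminus I^\circ}Z$ by less than $a^2\sqrt\delta$. Then $U-a^2\sqrt\delta<V\le U$ and $V'\le U'$, or the same holds with the two sides exchanged. This has probability at most $2a\delta$, and the sum over $I$ is at most $2a$.

Finally, $\mathbb P(\max Z\ge\max(-Z)+\sqrt\delta)\to1/2$ as $\delta\to0$. We can therefore fix $a$ and $j_0$ so that $\sum_I\mathbb P(E_I)\ge0.4$.

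*Step 2: given $Y$, the location remains spread out.* We have $\delta^{-\theta^2}\le2$, so (6) yields

$$
\mathbb E\,\mathbb P(E_I\mid Y)^2\le\mathbb P(E_I)^{2(1-\theta^2)}\le4\delta^2/a. \tag{7}
$$

Call an interval $I\in\mathcal D_j$ *free* if $a'\le|\xi_I(Y)|\le1/a'$. By (7) and Cauchy–Schwarz, we can fix $a'>0$ so that $\sum_I\mathbb P(E_I,\ I\text{ not free})\le0.1$. Define

$$
q_I=1_{\{Y\in K,\ I\text{ free}\}}\,\mathbb P(E_I,\ X\in K\mid Y),\qquad \mathcal J=\{I:q_I\ge\delta/8\}.
$$

Then $\mathbb E\sum_Iq_I\ge1/4$, and hence

$$
\tfrac18\le\mathbb E\sum_{I\in\mathcal J}q_I\le(\mathbb E|\mathcal J|)^{1/2}(4\delta/a)^{1/2}.
$$

Since $|\mathcal J|\le1/\delta$, it follows that $\mathbb P(|\mathcal J|\ge c_1/\delta)\ge c_1$, where $c_1=a/512$.

*Step 3: changing signs.* For $\sigma\in\{-1,1\}^{\mathcal D_j}$, obtain $Y^\sigma$ by multiplying $\xi_I(Y)$ by $\sigma_I$ for each free $I$. Each $Y^\sigma$ is a Brownian motion, and $\|Y^\sigma-Y\|\le\sqrt\delta/a'$. Choose $L_0$ so that $2\theta/a'\le a^2$. On $E_I$ we then have, for every $\sigma$,

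$$
\|X-\theta Y^\sigma\|=\max_{I^\circ}(X-\theta Y^\sigma).
$$

If $I$ is free and $\sigma_I\ne\sigma'_I$, then $\theta(Y^\sigma-Y^{\sigma'})$ has constant sign on $I^\circ$ and modulus at least $2aa'\theta\sqrt\delta$ there. The two corresponding norms therefore differ by at least this amount. They are bounded by a constant when $X,Y\in K$. Integrating over $X$ and using the disjointness of the $E_I$, we obtain

$$
\rho(\theta Y^\sigma,\theta Y^{\sigma'})^2\ge c_2\theta^2\delta^2\,\#\{I\in\mathcal J:\sigma_I\ne\sigma'_I\}.
$$

Fix $Y$ with $|\mathcal J|\ge c_1/\delta$. Then all $Y^\sigma$ lie in $K$. Two sign vectors whose paths $\theta Y^\sigma$ lie in a common $\rho$-ball of radius $\frac14\sqrt{c_1c_2}\,\theta\sqrt\delta$ differ on at most a quarter of $\mathcal J$. By Hoeffding's inequality, such a ball accounts for a fraction at most $e^{-|\mathcal J|/8}$ of all sign vectors.

If $\log|A|\le c_1/(16\delta)$ and $j_0$ is large, the balls of this radius centred in $A$ account for at most half of the sign vectors. Averaging over $Y$ and $\sigma$ proves the lemma. ∎

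Let $G$ be a centred Gaussian field with covariance $\operatorname{Cov}_\mu(f_{y,b},f_{z,b})$.

**Proposition 3.2.** *Let $L$ be sufficiently large. If $\mathcal N\subset C[0,1]$ is finite and every point of $K$ is within distance $2^{-L}$ of $\mathcal N$, then $\mathbb E\max_{y\in\mathcal N}G(y)\ge c\sqrt L$.*

*Proof.* Put $G'(y)=G(y)+\xi\int f_{y,b}\,d\mu$, with $\xi$ an independent standard normal variable. The expected maxima of $G$ and $G'$ differ by at most one. By (5), the canonical metric of $G'$ is at least $\rho/\sqrt2$. The majorizing measure theorem [15, Theorem 2.4.1] therefore provides sets $A_n\subset\mathcal N$ with $|A_n|\le2^{2^n}$ such that

$$
\max_{y\in\mathcal N}\sum_{n\ge0}2^{n/2}\rho(y,A_n)\le C\,\mathbb E\max_{\mathcal N}G'.
$$

Let $y$ be a point of $\mathcal N$ nearest to $\theta Y$, where $\theta=L^{-1/2}$. If $Y\in K$, then $\rho(y,\theta Y)\le b2^{-L}$, which is $o(\theta2^{-L/2})$. Apply Lemma 3.1 to $A_{j-n_0}$, with $n_0$ a large constant. It gives

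$$
2^{(j-n_0)/2}\,\mathbb E\rho(y,A_{j-n_0})\ge c\theta,\qquad \max(j_0,n_0)\le j\le L.
$$

The sum of these terms is at least $c\theta L=c\sqrt L$. ∎

### 3.2. From the Gaussian field to the sample

*Proof of (1) and of Theorem 2.2(ii).* Put $k=\lfloor T/2\rfloor$ and $n=\lfloor T^{1/4}\rfloor$. For a deterministic finite set $\mathcal N$ with $\gamma:=\log(2|\mathcal N|)\le T^{1/7}$, define

$$
\Psi=\max_{y\in\mathcal N}\frac1{\sqrt T}\sum_{t=n+1}^Ta_{t,k}\Big(f_{y,b}(X_t)-\int f_{y,b}\,d\mu\Big).
$$

Then $\max_{y\in\mathcal N}\mathbb V_k(f_{y,b})\ge\Psi-1$. The Efron–Stein inequality [3] gives $\operatorname{Var}\Psi\le1$.

We use Lindeberg's replacement argument with a smoothed maximum, as in [4]. The function $z\mapsto\gamma^{-1}\log\sum_ye^{\gamma z_y}$ is within one of $\max_yz_y$. Its third derivative in a direction $v$ is at most $8\gamma^2\max_y|v_y|^3$ in modulus. Also $\mathbb E\max_{\mathcal N}|G|^3\le C\gamma^{3/2}$. Replacing the summands one at a time by Gaussian vectors with the same covariance gives

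$$
\Big|\mathbb E\Psi-v_T\,\mathbb E\max_{\mathcal N}G\Big|\le2+C\gamma^{7/2}T^{-1/2}\le C,
\qquad v_T^2=\frac1T\sum_{t>n}a_{t,k}^2\to\frac14.
$$

If $\mathcal N$ satisfies the hypothesis of Proposition 3.2, Chebyshev's inequality now shows that $\Psi\ge c\sqrt L$ with probability at least $1-C/L$.

For $M_T$, take $L=\lfloor\frac1{20}\log_2T\rfloor$ and a smallest $2^{-L}$-net of $K$. Lemma 2.4 gives $\gamma\le CT^{1/10}$, as required.

For $\hat M_T$, take $L=\lfloor\frac15\log_2\log T\rfloor$ and $\mathcal N=\{X_1,\dots,X_n\}$. By (5), the hypothesis of Proposition 3.2 fails with probability at most

$$
N(K,2^{-L-1})\exp\big(-n\,e^{-C2^{4L}}\big)\longrightarrow0.
$$

The summands of $\Psi$ use only observations after time $n$, so we may apply the preceding argument conditionally on $\mathcal N$. ∎

## 4. Upper bounds

From now on, $X$ is a Brownian motion and $\|\cdot\|_2$ is the norm of $L^2(W)$. Fix a large integer $L$, put $\ell=\lceil\log_2L\rceil$, and let $\Sigma=\{i4^{-L}:0\le i<4^L\}$. For a drift $y\in\mathbb R^\Sigma$, define

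$$
F_y(x)=\max_{s\in\Sigma}(x(s)-y(s)).
$$

Let $\tau_y(x)$ be the smallest maximizer. The maximizer is $W$-almost surely unique, and we denote its law by $\pi_y$. Extrema that involve a drift are always taken over points of $\Sigma$.

Let $\Omega$ be the set of paths with $x(0)=0$ and

$$
|x(s)-x(s')|\le5\sqrt{L|s-s'|}\qquad\text{for all }s,s'\in\Sigma\cup\{1\}. \tag{8}
$$

A union bound gives $W(\Omega^c)\le4^{-L}$. In Sections 4.1–4.3, $0\le j\le L$ and $\delta=2^{-j}$.

### 4.1. Localization under an arbitrary drift

Given $y$, call $I\in\mathcal D_j$ *$\eta$-competitive* for $x$ if $\max_I(x-y)\ge F_y(x)-\eta$. On competitive intervals, the factor $\sqrt L$ in (8) improves to $\sqrt{\log L}$, whatever the drift.

**Lemma 4.1.** *Let $\lambda=C_0\sqrt\ell$, where $C_0$ is a sufficiently large absolute constant. For every $y\in\mathbb R^\Sigma$, with probability at least $1-CL^{-2}$, at most $L^5$ intervals are $L\sqrt\delta$-competitive for $X$, and $X$ oscillates by at most $\lambda\sqrt\delta$ on the closure of each.*

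*Proof.* Put $\eta=33L\sqrt\delta$ and $w=L\eta^2$. For $I\in\mathcal D_j$, let

$$
v(s)=2\eta\big(1-\operatorname{dist}(s,I)/w\big)_+,\qquad I^*=\{v>0\}.
$$

Then $\int(v')^2\le8/L$. If $I$ is $\eta$-competitive for $X$, then $\tau_y(X+v-v(0))\in I^*$. The Cameron–Martin density of this shift has $L$-th moment at most $e^{4L}$. By Hölder's inequality,

$$
\mathbb P(I\text{ is }\eta\text{-competitive})\le e^4\pi_y(I^*)^{1-1/L}\le2e^4\big(\pi_y(I^*)+2^{-L}\big).
$$

Each point belongs to at most $CL^3$ of the sets $I^*$. The expected number of $\eta$-competitive intervals is therefore at most $CL^3$, and this number exceeds $L^5$ with probability at most $CL^{-2}$.

If $j<\ell$, the oscillation bound follows by a union bound over all of $\mathcal D_j$. Otherwise, let $X'$ interpolate $X$ linearly between the multiples of $2^\ell\delta$. On $\Omega$, we have $|X-X'|\le8L\sqrt\delta$ on $\Sigma$, and $X'$ oscillates by at most $5\sqrt\delta$ on each interval of $\mathcal D_j$.

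Let $\mathcal C$ consist of the intervals that are $17L\sqrt\delta$-competitive for $X'$. On $\Omega$, it contains every $L\sqrt\delta$-competitive interval for $X$, and each of its members is $\eta$-competitive for $X$. Moreover, $\mathcal C$ is independent of $X-X'$. On a fixed interval, the oscillation of $X-X'$ exceeds $z\sqrt\delta$ with probability at most $Ce^{-cz^2}$. Conditionally on $\mathcal C$, when $|\mathcal C|\le L^5$, a union bound with $z=\lambda-5$ completes the proof. ∎

### 4.2. A stability inequality

Put $\Delta=2\lambda\sqrt\delta$. For two drifts $y$ and $z=y+h$, write $D=F_y-F_z$ and $g=h(\tau_y)-h(\tau_z)$. Evaluating each maximum at the other maximizer gives

$$
h(\tau_z)\le D\le h(\tau_y),\qquad g\ge0,\qquad \mathbb Eg=\int h\,d(\pi_y-\pi_z). \tag{9}
$$

Delalande and Mérigot [6] control differences of Kantorovich potentials by a pairing of this type. The following inequality gains the small factor $\Delta$, at the cost of removing a subspace.

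**Lemma 4.2.** *For each $y\in\mathbb R^\Sigma$ there is a subspace $\mathcal V_y\subset L^2(W)$, of dimension at most $C\lambda2^j$, such that whenever $z=y+h$ and $\|h\|\le\Delta$,*

$$
\operatorname{dist}(F_y-F_z,\mathcal V_y)^2\le C\Delta\int h\,d(\pi_y-\pi_z)+C\Delta^2L^{-2}.
$$

*Proof.* Write $X=X^{\rm c}+X^{\rm f}$, where $X^{\rm c}$ interpolates $X$ linearly between the multiples of $\delta$. The two parts are independent. Let $\Pi$ denote conditional expectation given $X^{\rm c}$.

*Step 1: resampling the fine part.* Let $\tilde X^{\rm f}$ be a copy of $X^{\rm f}$ independent of $X$, and put

$$
x_\alpha=X^{\rm c}+X^{\rm f}\cos\alpha+\tilde X^{\rm f}\sin\alpha,\qquad\alpha\in\mathbb R.
$$

Each $x_\alpha$ is a Brownian motion. With probability at least $1-CL^{-2}$, the following three statements hold:

- $x_0,x_{\pi/2}\in\Omega$;
- the conclusion of Lemma 4.1 holds for $X$ and $y$;
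- $|\tilde X^{\rm f}|\le\lambda\sqrt\delta$ on every interval that is $L\sqrt\delta$-competitive for $X$.

The last follows from independence and a union bound over at most $L^5$ intervals. Work on this event.

We have $|x_\alpha-X|\le15\sqrt{L\delta}$ on $\Sigma$, and $30\sqrt{L\delta}+2\Delta\le L\sqrt\delta$ for large $L$. Hence every maximizer of $x_\alpha-y$ or $x_\alpha-z$ lies in one of these competitive intervals. At a point $s$ of such an interval, the first two derivatives of $\alpha\mapsto x_\alpha(s)$ are bounded by $\Delta$. In particular, $\Phi_y(\alpha)=F_y(x_\alpha)$ and $\Phi_z(\alpha)=F_z(x_\alpha)$ are $\Delta$-Lipschitz.

For any real $\eta$, evaluate the two maxima on the left below at $s=\tau_z(x_\alpha)$. Together with (9), this gives

$$
\begin{aligned}
\Phi_y(\alpha+\eta)+\Phi_z(\alpha-\eta)
&\ge2\Phi_z(\alpha)+h(s)-\Delta\eta^2\\
&\ge\Phi_y(\alpha)+\Phi_z(\alpha)-g(x_\alpha)-\Delta\eta^2.
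\end{aligned}
$$

For a $\Delta$-Lipschitz function $\Phi$, the integral $\int_0^{\pi/2}(\Phi(\alpha+\eta)-\Phi(\alpha))\,d\alpha$ is within $\Delta\eta^2$ of $\eta(\Phi(\pi/2)-\Phi(0))$. Integration therefore yields

$$
4\Delta\eta^2+\eta\big(D(x_{\pi/2})-D(x_0)\big)+\int_0^{\pi/2}g(x_\alpha)\,d\alpha\ge0
\qquad\text{for all }\eta\in\mathbb R.
$$

The discriminant of this quadratic is nonpositive, so

$$
\big(D(x_{\pi/2})-D(x_0)\big)^2\le16\Delta\int_0^{\pi/2}g(x_\alpha)\,d\alpha.
$$

On the exceptional event we use $|D|\le\Delta$. Since $x_0$ and $x_{\pi/2}$ are conditionally iid given $X^{\rm c}$, taking expectations gives

$$
\|D-\Pi D\|_2^2\le C\Delta\,\mathbb Eg+C\Delta^2L^{-2}. \tag{10}
$$

*Step 2: a trace bound.* Let $E$ be the event that the increment of $X$ across the interval of $\mathcal D_j$ containing $\tau_y$ has modulus at most $\lambda\sqrt\delta$. By Lemma 4.1, $\mathbb P(E^c)\le CL^{-2}$. Put $A_s=E\cap\{\tau_y=s\}$, and let $\mathcal U$ be the span of the indicators $1_{A_s}$. Let $Q:\mathcal U\to\mathcal U$ be $\Pi$ followed by orthogonal projection onto $\mathcal U$. Then $0\le Q\le1$ and, omitting null events,

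$$
\operatorname{tr}Q=\sum_s\frac{\mathbb E\,\mathbb P(A_s\mid X^{\rm c})^2}{\mathbb P(A_s)}
\le\sum_s\operatorname*{ess\,sup}\mathbb P(A_s\mid X^{\rm c}).
$$

Let $s\in J\in\mathcal D_{j+1}$, and let $I\in\mathcal D_j$ contain $J$. Write $p_s(v)$ for the probability that $s$ is the smallest maximizer of $X-y$ on $J$, given that the increment across $J$ is $v$. Thus $\sum_{s\in J}p_s(v)=1$.

Given $X^{\rm c}$, that increment is normal, with variance $\delta/4$ and mean half the increment across $I$. The Brownian bridge on $J$ is independent of $X^{\rm c}$ and of the increment across $J$. Consequently,

$$
\mathbb P(A_s\mid X^{\rm c})\le\int p_s(v)\phi^*(v)\,dv,
$$

where $\phi^*$ is the supremum of the normal densities with variance $\delta/4$ and mean of modulus at most $\lambda\sqrt\delta/2$. Since $\int\phi^*\le1+\lambda$, we obtain $\operatorname{tr}Q\le2^{j+1}(1+\lambda)$.

Let $\mathcal V_y$ be spanned by the eigenvectors of $Q$ with eigenvalue at least $1/2$. Its dimension is at most $2\operatorname{tr}Q$. Every $\varphi\in\mathcal U$ satisfies

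$$
\operatorname{dist}(\varphi,\mathcal V_y)^2\le2\langle\varphi,(1-Q)\varphi\rangle=2\|\varphi-\Pi\varphi\|_2^2. \tag{11}
$$

Take $\varphi=h(\tau_y)1_E$. By (9) and $g\le2\Delta$,

$$
\|\varphi-D\|_2^2\le4\Delta\,\mathbb Eg+C\Delta^2L^{-2}.
$$

Combining this with (10) and (11) proves the lemma. ∎

### 4.3. The entropy of the maximizer

Let $\mathcal Y$ be the set of drifts that have minimum zero and satisfy (8) on $\Sigma$.

**Proposition 4.3.** *For $0\le j\le L$, there are partitions $\mathcal A_j$ of $\mathcal Y$ and positive numbers $\theta_j(y)$ such that*

$$
\log|\mathcal A_j|\le C\ell^{3/2}2^j,\qquad \sup_{y\in\mathcal Y}\sum_{j=0}^L\theta_j(y)^2\le C\ell^2,
$$

*and any $y,z$ in the same cell of $\mathcal A_j$ satisfy*

$$
\|y-z\|\le C\sqrt L\,2^{-j/2},\qquad \|F_y-F_z\|_2\le C\sqrt\ell\,\theta_j(y)\,2^{-j/2}.
$$

*Proof.* *Step 1: telescoping.* Put $m=3\ell\le L$. For $0\le i\le2L$, let $p_i$ be the probability density on $[0,1)$ that equals $2^i\pi_y(I)$ on $I\in\mathcal D_i$. Under Lebesgue measure this is a martingale, with $p_0=1$ and $p_{i+1}\le2p_i$. Stop it when it first exceeds $2^m$, and call the result $\tilde p_i$. Define

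$$
\theta_j(y)^2=\frac1L+\int\Big(\sqrt{\tilde p_{j+m}}-\sqrt{\tilde p_j}\Big)^2\ \in[1/L,3].
$$

The entropies $H_i=\int\tilde p_i\log\tilde p_i$ are nondecreasing and lie in $[0,m+1]$. The difference $H_{j+m}-H_j$ is the relative entropy of $\tilde p_{j+m}$ with respect to $\tilde p_j$, so it dominates the integral in the last display. Hence $\sum_j\theta_j(y)^2\le2+m(m+1)$.

*Step 2: a preliminary partition.* By Doob's inequality, the set on which stopping has occurred by time $j+m$ has measure at most $2^{-m}$. It consists of at most $2^j$ intervals of $\mathcal D_{j+m}$, and outside it $p_{j+m}=\tilde p_{j+m}$. Thus $\sqrt{p_{j+m}}$ is within $\theta_j(y)$, in $L^2[0,1]$, of a space spanned by the indicators of all intervals in $\mathcal D_j$ and of $2^j$ intervals in $\mathcal D_{j+m}$.

There are at most $(e2^m)^{2^j}$ such spaces, each of dimension at most $2^{j+1}$. Take an $L^{-1/2}$-net in the unit ball of each. This produces at most $\exp(C\ell2^j)$ functions, one of which is within $2\theta_j(y)$ of $\sqrt{p_{j+m}}$.

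Group the drifts according to three pieces of information:

- a choice of this approximating function;
- the integer power $\theta$ of two for which $\theta/2\le\theta_j(y)<\theta$;
- the vector $(\lfloor\delta^{-1/2}\min_Iy\rfloor)_{I\in\mathcal D_j}$.

The last vector has minimum zero, and its consecutive entries differ by at most $C\sqrt L$. There are therefore at most $\exp(C\ell2^j)$ groups. Within a group, $\|y-z\|\le C\sqrt{L\delta}$ and

$$
\sum_{J\in\mathcal D_{j+m}}\Big(\sqrt{\pi_y(J)}-\sqrt{\pi_z(J)}\Big)^2\le C\theta^2. \tag{12}
$$

*Step 3: truncation.* On each $I\in\mathcal D_j$, put $\hat y=\min\{y,\ \min_Iy+\lambda\sqrt\delta\}$. If $\hat y<y$ at the unique maximizer $\tau_{\hat y}$, then $X$ oscillates by more than $\lambda\sqrt\delta$ on the interval containing that point. Otherwise $F_{\hat y}=F_y$ and $\tau_{\hat y}=\tau_y$, because $\hat y\le y$.

By Lemma 4.1, applied to $\hat y$, these equalities hold with probability at least $1-CL^{-2}$. Since $\|y-\hat y\|\le5\sqrt{L\delta}$ and $\theta\ge L^{-1/2}$, it follows that

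$$
\|F_y-F_{\hat y}\|_2\le C\theta\sqrt\delta. \tag{13}
$$

It also follows that (12) remains valid for $\pi_{\hat y}$ and $\pi_{\hat z}$.

Let $y,z$ belong to one group, and use the notation of (9) for the pair $\hat y,\hat z$. The function $h=\hat z-\hat y$ satisfies $\|h\|\le(\lambda+1)\sqrt\delta\le\Delta$. On each interval of $\mathcal D_{j+m}$, it oscillates by at most $10\sqrt{L\delta2^{-m}}\le C\Delta/L$. Replace $h$ by a constant on each such interval and apply Cauchy–Schwarz with (12). This gives

$$
\begin{aligned}
\mathbb Eg&\le C\theta\big(\|h(\tau_{\hat y})\|_2+\|h(\tau_{\hat z})\|_2\big)+C\Delta/L\\
&\le C\theta\big(\|D\|_2+\sqrt{\Delta\,\mathbb Eg}\big)+C\Delta\theta^2,
\end{aligned}
$$

where the second line uses (9) and $g\le2\Delta$. Therefore $\mathbb Eg\le C\theta\|D\|_2+C\Delta\theta^2$. Lemma 4.2 now yields

$$
\operatorname{dist}(F_{\hat y}-F_{\hat z},\mathcal V_{\hat y})^2\le C\Delta\theta\big(\|F_{\hat y}-F_{\hat z}\|_2+\Delta\theta\big). \tag{14}
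$$

*Step 4: repeated subdivision.* Equip a group with the pseudometric $\|F_{\hat y}-F_{\hat z}\|_2$. Consider a subset of diameter at most $d$, where $d\ge C_1\Delta\theta$ and $C_1$ is a large constant. Fix a member $y$. By (14), all the differences $F_{\hat z}-F_{\hat y}$ lie within $d/8$ of the ball of radius $d$ in $\mathcal V_{\hat y}$. A $d/8$-net of this ball splits the subset into at most $\exp(C\lambda2^j)$ parts of diameter at most $d/2$.

The group has diameter at most $\Delta$, and $\theta\ge L^{-1/2}$. After at most $\ell$ rounds, all diameters are at most $C_1\Delta\theta$. The logarithm of the total number of cells is at most $C\ell\lambda2^j$. Finally, (13) transfers the diameter bound from $F_{\hat y}$ to $F_y$. ∎

### 4.4. Chaining the distance field

*Proof of (2).* Assume $T\ge2^L$. Let $\varepsilon_t$ be independent random signs, independent of the sample, and put $\mathcal R(\varphi)=T^{-1/2}\sum_t\varepsilon_t\varphi(X_t)$.

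*Step 1: one-sided maxima.* Choose a representative of each cell of $\mathcal A_j$, and let $y_j$ represent the cell containing $y$. Put $\mathcal H=\{F_{y_L}:y\in\mathcal Y\}$. As $y$ varies, the link $\varphi=F_{y_j}-F_{y_{j-1}}$ takes at most $e^{n_j}$ values, where $n_j=C\ell^{3/2}2^j$. For $v\ge1$, Bernstein's inequality shows that, with probability at least $1-Ce^{-v}$, all links at all levels satisfy

$$
|\mathcal R(\varphi)|\le Cv\Big(\sqrt{n_j}\,\|\varphi\|_2+n_jT^{-1/2}\sup|\varphi|\Big).
$$

The initial link $F_{y_0}-F_0$ is bounded by $5\sqrt L$, so it contributes at most $C\ell^{3/4}\sqrt L$ to the expected maximum. Also $\mathbb E\mathcal R(F_0)=0$. Proposition 4.3 and Cauchy–Schwarz give

$$
\begin{aligned}
\mathbb E\max_{H\in\mathcal H}\mathcal R(H)
&\le C\ell^{3/4}\sqrt L+C\sup_y\sum_{j=0}^L\Big(\ell^{5/4}\theta_j(y)+\ell^{3/2}\sqrt{L2^j/T}\Big)\\
&\le C\ell^{9/4}\sqrt L.
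\end{aligned}\tag{15}
$$

*Step 2: arbitrary centres.* For $y\in C[0,1]$ and $s\in\Sigma$, define

$$
y^\flat(s)=\min_{s\le s'\le s+4^{-L}}y(s'),\qquad
\bar y(s)=\min_{s'\in\Sigma}\Big(y^\flat(s')+5\sqrt{L|s-s'|}\Big),
$$

where the first minimum is over real $s'$. Then $\bar y-\min y\in\mathcal Y$, and $F_{\bar y}=F_{y^\flat}$ on $\Omega$. Let $\omega(x)$ be the largest oscillation of $x$ on an interval $[s,s+4^{-L}]$, $s\in\Sigma$. The value $F_{y^\flat}(x)$ is within $\omega(x)$ of $\max_{[0,1]}(x-y)$.

Apply the same reduction to $-y$. We obtain $H,H'\in\mathcal H$ and constants $a,a'$ such that, on $\Omega$,

$$
\Big|\,\|x-y\|-\max\{H(x)+a,\ H'(-x)+a',\ 0\}\Big|\le\omega(x)+C\sqrt L\,2^{-L/2}.
$$

On $\Omega$, both $|H(x)|$ and $|H'(-x)|$ are at most $5\sqrt L$. If $\max(a,a')>5\sqrt L$, subtract the excess from both constants. This lowers the displayed maximum by exactly that excess. A constant below $-5\sqrt L$ may then be raised to $-5\sqrt L$ without changing the maximum.

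Accordingly, let $\mathcal G$ consist of the $[0,1]$-valued functions

$$
x\mapsto\kappa\exp\big(-r\max\{H(x)+a,\ H'(-x)+a',\ 0\}\big),\qquad H,H'\in\mathcal H,
$$

where $\kappa\in[0,1]$, $r\in[0,b]$ and $a,a'\in[-5\sqrt L,5\sqrt L]$ are multiples of $2^{-L}$. For every $y\in C[0,1]$ and $r\in[0,b]$, some $\varphi\in\mathcal G$ satisfies

$$
|f_{y,r}-\varphi|\le\mathcal E:=C\sqrt L\,2^{-L/2}+b\omega+1_{\Omega^c},
\qquad\text{and}\qquad \|\mathcal E\|_2\le C\sqrt L\,2^{-L/2}. \tag{16}
$$

The contraction principle [11] states that composing a class with a fixed $1$-Lipschitz function does not increase the expected supremum of $\mathcal R$. Combine it with (15), the symmetry of $W$, and the identity $2\max(p,q)=p+q+|p-q|$. For fixed $(\kappa,r,a,a')$, the expected maximum of $\mathcal R$ over $H,H'$ is at most $C\ell^{9/4}\sqrt L$.

By the bounded differences inequality [3], this maximum is sub-Gaussian about its mean, with an absolute constant. There are at most $e^{CL}$ choices of the four parameters, so maximizing over them adds at most $C\sqrt L$. Since $0\in\mathcal G$, symmetrization and Lévy's maximal inequality [11] give

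$$
\mathbb E\max_{k\le T}\max_{\varphi\in\mathcal G}|\mathbb V_k(\varphi)|
\le C\,\mathbb E\max_{\varphi\in\mathcal G}\mathcal R(\varphi)\le C\ell^{9/4}\sqrt L. \tag{17}
$$

*Step 3: the two resolutions.* For $M_T$, take $L=\lfloor\log_2T\rfloor$. The approximation (16) contributes at most $\sqrt T\,\|\mathcal E\|_2\le C\sqrt L$ in expectation. Together with (17), this proves the first bound in (2).

For $\hat M_T$, take $L=\lceil2\log_2\log T\rceil$, so that $\|\mathcal E\|_2\le C(\log T)^{-1/2}$. Rounding $r$ down to a multiple of $1/T$ costs at most $2T^{-1/2}\max_t\|X_t\|$, whose expectation tends to zero. For each remaining $r$ and each $i\le T$, let $\varphi_{i,r}$ be the first element of $\mathcal G$ within $\|\mathcal E\|_2$ of $f_{X_i,r}$ in $L^2(W)$. It exists by (16), and it depends on the sample only through $X_i$.

Condition on $X_i$ and centre the summands of $\mathbb V_k(f_{X_i,r}-\varphi_{i,r})$, which leaves the sum unchanged. The summand with $t=i$ is at most $2/\sqrt T$ in modulus, and the others are independent. For $v\ge1$, Bernstein's inequality gives

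$$
\mathbb P\big(|\mathbb V_k(f_{X_i,r}-\varphi_{i,r})|>Cv\big)\le2T^{-v}.
$$

There are $O(T^3)$ triples $(i,k,r)$, so the maximum of these remainders has bounded expectation. The second bound in (2) now follows from (17). ∎
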